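\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\MA}{\mathrm{MA}}

\begin{document}
\title{Worst-case branching and entropy of control systems under a squared exponential RKHS bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control methods based on Gaussian processes often assume that each component of the transition function has norm at most $b$ in the reproducing kernel Hilbert space of the squared exponential kernel. In $n$ state dimensions, the symbolic model derived from this bound gives every state at least a constant times $b^n$ successors. In this paper, we determine how much of this branching is unavoidable along open-loop input sequences, even if the transition function is known. First, we fix a precision and a positive noise level, both at most one length scale. We show that the least growth rate of the number of paths of a symbolic model has worst-case order $b^{n/2}$ for $n\ge2$ and $b^{2/3}$ for $n=1$. Second, we show that without noise the largest topological entropy is $\frac{2n}{n+2}\log b+O(1)$, where the error depends only on $n$. The coefficient $n$ of the Lipschitz bound is thus replaced by a number below $2$ in every dimension. Third, for noise-free trajectories confined to a fixed compact set with interior, the largest entropy is $n\log(2\log b/\log\log b)+o(1)$ as $b\to\infty$. Finally, we show by an example that the coefficient of $\log b$ is unbounded in $n$ for Mat\'ern norms of fixed smoothness.
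\end{abstract}

\section{Introduction}
A symbolic model is a finite transition system whose paths cover all trajectories of a control system \cite{tabuada}. It reduces verification and controller synthesis to problems on a graph. In return the model is nondeterministic: one input sequence generates many paths, and every path that no trajectory follows is a source of conservatism. The growth of the number of distinguishable trajectories is measured by topological entropy, which also governs the data rate needed to observe the state \cite{savkin,mp}.

When the dynamics is unknown, symbolic models can be learned by Gaussian process (GP) regression \cite{hashimoto}. Onoue, Hashimoto and Wachi \cite{source} use such a model to compute the terminal set of an event-triggered model predictive controller, which applies an open-loop input sequence between events. They assume that each component of the transition function has norm at most $b$ in the reproducing kernel Hilbert space (RKHS) of a squared exponential (SE) kernel. Both their triggering thresholds and their symbolic model rest on one consequence of this assumption, namely that a step expands distances by a factor of order at most $b$. In particular, the successors of a lattice point fill a box whose sides are at least of order $b$ lattice spacings. In $n$ dimensions, the number of paths therefore grows by a factor of order at least $b^n$ per step, however small the GP variance is.

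The one-step estimate cannot be improved, since the map $x\mapsto bxe^{-\|x\|^2/2}$ satisfies the assumption and has derivative $bI$ at a fixed point. However, the RKHS norm is a budget shared by the whole state space. A map that is this steep in one place cannot be equally steep in all the places to which it sends the state. This leads to the question of this paper: \emph{how much branching can an RKHS bound sustain over many steps?}

Our answer has three parts. In each, the input sequence is arbitrary but is fixed before trajectories are counted.
\begin{enumerate}
\item For a known transition function, a fixed precision, and noise of size at most $b^{-\kappa}$ with $\kappa\ge0$, we construct a symbolic model whose number of paths grows at the rate $O(b^p)$, where
\[
p=\max\Big\{\frac{2n}{n+2},\ \frac{n}{\kappa+2}\Big\}.
\]
This order is optimal in the worst case if $\kappa$ is an integer or $\kappa\ge n/2-1$ (Theorems~\ref{thm:model} and~\ref{thm:lower}).
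\item For noise-free systems, we remove the dependence on the precision. The largest topological entropy is $\frac{2n}{n+2}\log b+O(1)$ (Theorem~\ref{thm:entropy}). This is our main result.
\item For noise-free trajectories that stay in a fixed compact set with nonempty interior, the largest entropy is $n\log(2\log b/\log\log b)+o(1)$ (Theorem~\ref{thm:compact}).
\end{enumerate}

\smallskip
\textit{Related works}:
Kushnirenko's inequality bounds the entropy by $n$ times the logarithm of the Lipschitz constant \cite{kh}, which gives $n\log b+O(1)$ here. Finer bounds use Lyapunov exponents \cite{ruelle} or singular values in an optimized metric \cite{mp,kmp}. Over our class they still give $n\log b+O(1)$, because of the fixed point mentioned above. Gromov's bound $n\log d$ for polynomial maps of degree $d$ \cite{gromov,newhouse} and its extension to polynomial-like maps \cite{ds} require a finite degree. Yomdin's theory \cite{yomdin} and its analytic refinement \cite{bn} bound the entropy below a small scale, but not the entropy above it. For low Sobolev regularity the entropy can be infinite \cite{fht}. To our knowledge, the worst-case dependence of the entropy on an RKHS norm has not been determined before.

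Multiscale cells \cite{ggm} and growth bounds on reachable sets \cite{rwr} are established devices for building symbolic models. Our model uses both, and the new point is its optimal path count. The authors of \cite{wrr} minimize the predicted number of one-step transitions over the shape of a grid. In \cite{dg}, the number of states is bounded from below in terms of the average distortion of a deterministic system. Neither work considers the growth of paths over a norm ball of systems.

The proof of Theorem~\ref{thm:entropy} borrows four ideas. We count orbits by the volume of an iterated graph, as Gromov does \cite{gromov}. We use a B\'ezout estimate of the type found in \cite{lt} and \cite[Theorem~1.7]{bppss}. We use a finite-time form of the covering argument behind Ruelle's inequality \cite{ruelle}. Finally, we split trajectories at a time chosen as in Pliss's lemma \cite{pliss}. The versions that we need are proved below.

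\smallskip
\textit{Notation}:
The set of integers from $k$ to $l$ is $\N_{k:l}$. Logarithms are natural, and $\log^+=\max\{0,\log\}$. The Euclidean norm and the associated operator norms are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The smallest singular value of a matrix $A$ is $\varsigma(A)$, and $\oplus$ is the Minkowski sum. We write $\mathcal{B}(x;r)$ for a closed ball in $\R^n$, $\BB(x;r)$ for an open ball in $\CC^n$, and $\BB_r=\BB(0;r)$. The unit cubes are $I_j=j+[0,1)^n$, $j\in\Z^n$. Positive constants $C,c$ may change from line to line, and depend only on $n$ unless stated otherwise. Throughout,
\begin{equation}\label{eq:q}
q=\frac{2n}{n+2},\qquad\text{so that}\qquad n\Big(1-\frac q2\Big)=q .
\end{equation}

\section{Preliminaries}
This section collects the known results that we use.

\subsection{The RKHS of the SE kernel}
Let $\mathcal{H}_n$ be the RKHS of $\mathsf{k}(x,x')=e^{-\|x-x'\|^2/2}$ on $\R^n$. In terms of the unitary Fourier transform, its norm is
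\begin{equation}\label{eq:norm}
\|g\|_{\mathsf k}^2=(2\pi)^{-n/2}\int|\hat g(\omega)|^2e^{\|\omega\|^2/2}\,d\omega .
\end{equation}
The norm is translation invariant, and $x_i^ke^{-\|x\|^2/2}$ has norm $\sqrt{k!}$. Fixing some of the variables does not increase the norm. The norm of a product of functions of separate variables is the product of their norms. See \cite[Ch.~10]{wendland} and \cite[Ch.~4]{sc}.

\subsection{Plurisubharmonic functions}
For a smooth plurisubharmonic (psh) function $v$, let $\MA(v)=\det(\partial^2v/\partial z_i\partial\bar z_k)\ge0$. Integrals are taken with respect to Lebesgue measure. We need two classical inequalities \cite[Ch.~III]{demailly}.
\begin{itemize}
\item[(P1)] (Chern--Levine--Nirenberg) Let $0<r<R$. Suppose that $v$ is continuous and psh on $\BB(x;R)$, that $0\le v\le A$, and that $v$ is smooth on an open set $\Omega\subseteq\BB(x;r)$. Then $\int_\Omega\MA(v)\le CA^n$, where $C$ depends only on $n,r,R$.
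\item[(P2)] (Lelong) Let $V$ be a closed complex submanifold of $\CC^N$ of dimension $n$. The part of $V$ in an open ball of radius $\delta$ centered on $V$ has $2n$-dimensional volume at least $\pi^n\delta^{2n}/n!$.
\end{itemize}
It will matter that the bound in (P2) does not depend on $N$.

\subsection{Horseshoes}
Disjoint nonempty compact sets $E_1,\dots,E_N$ form a \emph{horseshoe} for a map $g$ if every $g(E_k)$ contains $E_1\cup\dots\cup E_N$. In that case, for every word $k_0,\dots,k_T$ there is an orbit of $g$ with $x_t\in E_{k_t}$ for all $t$. It is found by taking preimages backwards from any $x_T\in E_{k_T}$.

\section{Problem formulation}
We now specify the class of systems and the two quantities to be determined.

\subsection{System description}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+w_t,\qquad u_t\in\U,\quad w_t\in\W,
\end{equation}
where $x_t\in\R^n$, the set $\U\subseteq\R^{n_u}$ is nonempty, and $\W=[-\sigma_w,\sigma_w]^n$ with $\sigma_w\in[0,1]$. We adopt the assumption of \cite{source}, with normalized hyperparameters and $b\ge1$.

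\begin{assum}\label{as}
For all $i\in\N_{1:n}$, $f_i\in\mathcal{H}_{n+n_u}$ and $\|f_i\|_{\mathsf k}\le b$.
\end{assum}

Let $\F_b$ be the set of all such $f$. Since $|f_i|\le b$, every trajectory lies in $\X_b=[-b-1,b+1]^n$ from time $1$ on. We therefore take $\X_b$ as the set of initial states.

Suppose that $g:\R^n\to\R^n$ satisfies $\|g_i\|_{\mathsf k}\le b$ for all $i$, and let $\bar u\in\U$. Then $f(x,u)=g(x)e^{-\|u-\bar u\|^2/2}$ belongs to $\F_b$ and equals $g$ under the constant input $\bar u$. For lower bounds over $\F_b$, it thus suffices to construct $g$.

\subsection{Goal of this paper}
\begin{defn}\label{def:model}
A \emph{symbolic model of precision $\epsilon$} for \eqref{eq:sys} is a triple $\Sigma=(\mathcal{Q},\U,G)$, where $\mathcal{Q}$ is finite, $G:\mathcal{Q}\times\U\to2^{\mathcal{Q}}$, and each state $Q\in\mathcal{Q}$ has a cell $[Q]\subset\R^n$, such that:
\begin{itemize}
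\item the cells cover $\X_b$ and have $\|\cdot\|_\infty$-diameter at most $\epsilon$;
\item $f([Q],u)\oplus\W\subseteq\bigcup_{Q'\in G(Q,u)}[Q']$ for all $Q$ and $u$.
\end{itemize}
\end{defn}

The relation $x\in[Q]$ plays the role of the approximate alternating simulation relation of \cite{source}, with the same input applied to both systems. Cells may overlap or coincide, so models with memory are included.

For an input sequence $\uu=(u_0,u_1,\dots)$, let $\mathsf{P}_T(\Sigma,\uu)$ be the number of paths $Q_0,\dots,Q_T$ with $Q_{t+1}\in G(Q_t,u_t)$. The \emph{branching rate} of $\Sigma$ and its optimal worst-case value are
\begin{align*}
\beta(\Sigma)&=\limsup_{T\to\infty}\ \sup_{\uu}\ \mathsf{P}_T(\Sigma,\uu)^{1/T},\\
\beta^*(b,\sigma_w,\epsilon)&=\sup_{f\in\F_b}\ \inf_\Sigma\ \beta(\Sigma).
\end{align*}
The model may depend on $f$. Hence $\beta^*$ measures the branching that remains when learning is complete.

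Two trajectories are \emph{$\epsilon$-separated} if $\|x_t-x_t'\|_\infty>\epsilon$ for some $t$. A family is $\epsilon$-separated if all its pairs are.

\begin{defn}
Let $\X\subset\R^n$ be compact. Let $\mathsf{N}_T(\uu,\epsilon)$ be the largest size of an $\epsilon$-separated family of noise-free trajectories $x_0,\dots,x_T\in\X$ under $\uu$. The \emph{entropy} of $f$ on $\X$ is
\[
h(f,\X)=\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \frac1T\log^+\sup_{\uu}\mathsf{N}_T(\uu,\epsilon).
\]
\end{defn}

If $\U$ is a single point and $\X$ is invariant, this is the usual topological entropy. Our goal is to find how $\beta^*$ and $\sup_{f\in\F_b}h(f,\X)$ grow with $b$.

\section{Symbolic models with optimal branching}
In this section, we first express the RKHS bound as a budget for local Lipschitz constants. We then define the model, bound its branching rate, and prove lower bounds.

\subsection{Local bounds on the dynamics}
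\begin{lem}\label{lem:budget}
There is $C_0\ge3$, depending only on $n$, such that the following holds with $B=C_0b$. For $f\in\F_b$ and $u\in\U$, the map $g=f(\cdot,u)$ extends to an entire map of $\CC^n$ with
\begin{equation}\label{eq:growth}
|g_i(z)|\le b\,e^{\|\mathrm{Im}\,z\|^2}.
\end{equation}
Moreover, there are numbers $M_j(u)>0$, $j\in\Z^n$, such that $\|g\|$, $\|Dg\|$ and $\|D^2g\|$ are at most $M_j(u)$ on $\BB(j;6\sqrt n)$, and
\begin{equation}\label{eq:budget}
\sum_{j\in\Z^n}M_j(u)^2\le B^2 .
\end{equation}
\end{lem}

The proof is in Appendix~\ref{app:budget}. For each $f$, we fix such numbers once and for all.

\subsection{A multiscale symbolic model}
Fix $\epsilon\in(0,1]$ and $\kappa\ge0$. Put $\sigma=b^{-\kappa}$ and suppose that $\sigma_w\le\sigma$. A dyadic cube is a set $Q=2^{-k}I_j$ with $k\ge0$ an integer. We denote its side by $\ell(Q)$, and the unit cube containing it by $I_{j(Q)}$. The $\|\cdot\|_\infty$-diameter of $f(Q,u)\oplus\W$ is at most
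\begin{equation}\label{eq:spread}
y(Q,u)=\sqrt n\,M_{j(Q)}(u)\,\ell(Q)+2\sigma .
\end{equation}

\begin{defn}
The model $\Sigma_\kappa=(\mathcal{Q},\U,G)$ is given as follows.
\begin{itemize}
\item $\mathcal{Q}$ consists of the dyadic cubes that meet $\X_b$ and have side between $\min\{\epsilon/2,\sigma\}$ and $\epsilon$. The cell of $Q$ is $Q$.
\item $G(Q,u)$ consists of the dyadic cubes of side $\ell'$ that meet $f(Q,u)\oplus\W$, where $\ell'$ is the largest power of two not exceeding $\min\{\epsilon,y(Q,u)\}$.
\end{itemize}
\end{defn}

Since $y(Q,u)\ge2\sigma$ and $f(Q,u)\oplus\W\subseteq\X_b$, all successors belong to $\mathcal{Q}$. Hence $\Sigma_\kappa$ satisfies Definition~\ref{def:model}. After a contracting step the model moves to a smaller cube, so that the contraction can offset a later expansion.

\begin{thm}\label{thm:model}
Let $f\in\F_b$, $\epsilon\in(0,1]$, $\kappa\ge0$ and $\sigma_w\le b^{-\kappa}$. Then
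\[
\beta(\Sigma_\kappa)\le Cb^p,\qquad p=\max\Big\{q,\ \frac{n}{\kappa+2}\Big\},
\]
where $C$ depends only on $n$ and $\epsilon$.
\end{thm}

\begin{proof}
Constants in this proof may depend on $\epsilon$. Note that $q\le p\le n$ and $2\sigma\le y(Q,u)\le Cb$. We claim that, for all $Q$, $u$ and $u'$,
\begin{equation}\label{eq:lyap}
\sum_{Q'\in G(Q,u)}y(Q',u')^p\le Cb^p\,y(Q,u)^p .
\end{equation}
Write $y=y(Q,u)$, $m=|G(Q,u)|$ and $M_{Q'}=M_{j(Q')}(u')$. We have
\[
m\le(y/\ell'+2)^n\le C\max\{1,y\}^n .
\]
A unit cube contains at most $4^n$ successors if $y\le\epsilon$, and at most $(2/\epsilon)^n$ otherwise. Thus \eqref{eq:budget} gives $\sum_{Q'}M_{Q'}^2\le Cb^2$. By H\"older's inequality and \eqref{eq:q},
\begin{align*}
\sum_{Q'}M_{Q'}^p&\le B^{p-q}\Big(\sum_{Q'}M_{Q'}^2\Big)^{q/2}m^{1-q/2}\\
&\le Cb^p\max\{1,y\}^q\le Cb^p\max\{1,y\}^p .
\end{align*}
As $\ell'\le\min\{1,y\}$, it follows that $\sum_{Q'}(M_{Q'}\ell')^p\le Cb^py^p$.

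In view of \eqref{eq:spread}, it remains to bound $m\sigma^p$. If $y\le1$, then $m\sigma^p\le Cy^p$. If $y>1$, then
\[
m\sigma^p\le Cy^nb^{-\kappa p}\le Cy^pb^{\,n-p-\kappa p}\le Cy^pb^p,
\]
because $n\le(\kappa+2)p$. This proves \eqref{eq:lyap}.

Now sum $y(Q_T,u_T)^p$ over all paths and apply \eqref{eq:lyap} $T$ times. We obtain
\[
(2\sigma)^p\,\mathsf{P}_T(\Sigma_\kappa,\uu)\le|\mathcal{Q}|\,(Cb)^p\,(Cb^p)^T
\]
for every $\uu$, and the theorem follows.
\end{proof}

\subsection{Optimality}
The two terms in $p$ come from two different systems. The first divides the budget \eqref{eq:budget} equally among many cubes.

\begin{lem}\label{lem:horseshoe}
For all sufficiently large $b$, there is a map $g$ with $\|g_i\|_{\mathsf k}\le b$ for all $i$ that has a horseshoe in $\X_b$ with at least $cb^q$ sets, at mutual $\|\cdot\|_\infty$-distance at least $2$.
\end{lem}

The construction is given in Appendix~\ref{app:horseshoe}. The second system spends the whole budget at one point, where it amplifies the noise.

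\begin{thm}\label{thm:lower}
Let $b\ge1$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item For every $\sigma_w\in[0,1]$, we have $\beta^*(b,\sigma_w,\epsilon)\ge cb^q$.
\item If $\kappa\ge0$ is an integer and $\sigma_0\in(0,1]$, then
\[
\beta^*(b,\sigma_0b^{-\kappa},\epsilon)\ge cb^{n/(\kappa+2)},
\]
where $c$ depends only on $n$, $\kappa$ and $\sigma_0$.
\end{enumerate}
\end{thm}

\begin{proof}
For every trajectory of \eqref{eq:sys} starting in $\X_b$, any symbolic model has a path with $x_t\in[Q_t]$ for all $t$. Two $\epsilon$-separated trajectories cannot share such a path. Since $\beta^*\ge1$, we may assume that $b$ is large. The first claim now follows from Lemma~\ref{lem:horseshoe}.

For the second claim, let $\sigma_w=\sigma_0b^{-\kappa}$ and $g(x)=bxe^{-\|x\|^2/2}$, whose components have norm $b$. For $r\le1$, the image of $\mathcal{B}(0;r)$ contains $\mathcal{B}(0;br/2)$. Since $(b/2)^\kappa\sigma_w/2\le1$, the iterate $g^{\kappa+1}$ satisfies
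\[
g^{\kappa+1}\big(\mathcal{B}(0;\sigma_w/2)\big)\supseteq\mathcal{B}(0;R),\qquad R=2^{-\kappa-2}\sigma_0b .
\]
Let $Y=\{y\in2\Z^n:R/2\le\|y\|\le R\}$. For large $b$, we have $|Y|\ge cb^n$, and $\|g(y)\|\le bRe^{-R^2/8}\le\sigma_w/2$ on $Y$.

From any $y\in Y$, one noisy step can therefore reach any point of $\mathcal{B}(0;\sigma_w/2)$. A further $\kappa+1$ noise-free steps can reach any point of $Y$. Hence every sequence in $Y$ is visited by some trajectory at the multiples of $\kappa+2$. It follows that $\beta(\Sigma)\ge|Y|^{1/(\kappa+2)}$ for every model $\Sigma$.
\end{proof}

Taking $\kappa=0$ and then $\kappa=\max\{0,n/2-1\}$ gives the following.

\begin{cor}
Fix $\epsilon\in(0,1]$. For fixed $\sigma_w\in(0,1]$, the rate $\beta^*$ is of exact order $b^{n/2}$ if $n\ge2$, and $b^{2/3}$ if $n=1$. If instead $\sigma_w\le\min\{1,b^{1-n/2}\}$, it is of exact order $b^q$.
\end{cor}

For example, in dimension $n=3$ the exponent $3$ of the model in \cite{source} becomes $3/2$ for a fixed noise level and $6/5$ for small noise.

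\begin{rem}
Theorem~\ref{thm:model} concerns open-loop input sequences. A single state of $\Sigma_\kappa$ may still have order $b^n$ successors, and the theorem does not cover inputs that depend on the path. Also, $\Sigma_\kappa$ uses $f$ itself, whereas the model of \cite{source} needs only $b$ and the training data.
\end{rem}

\section{Entropy analysis}
The constant in Theorem~\ref{thm:model} is unbounded as $\epsilon\to0$, so that theorem gives no bound on the entropy. Section~\ref{sec:example} shows that, for less smooth kernels, small scales do increase the exponent. For the SE kernel we control them through the holomorphic extension of $f$. All trajectories in this section are noise-free.

\subsection{Trajectories in a compact set}
The following lemma gives a holomorphic map an effective degree that is logarithmic in its size.

\begin{lem}\label{lem:local}
Let $0<\epsilon\le r<R$. Let $g_0,\dots,g_{T-1}:\CC^n\to\CC^n$ be entire, with $\|g_t\|\le K_t$ on $\BB_R$ and $K_t\ge R$. Put
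\[
d_t=\frac{\log(K_t/r)}{\log(R/r)}\ \ge1 .
\]
Then an $\epsilon$-separated family of orbits $z_{t+1}=g_t(z_t)$ with $\|z_t\|\le r/2$ for all $t\in\N_{0:T}$ has at most
\[
C\epsilon^{-2n}(T+1)^n\prod_{t<T}d_t^{\,n}
\]
members, where $C$ depends only on $n,r,R$.
\end{lem}

The proof is in Appendix~\ref{app:local}. This lemma already settles the case of a fixed specification set.

\begin{thm}\label{thm:compact}
Let $\X\subset\R^n$ be a fixed compact set with nonempty interior. Then, as $b\to\infty$,
\[
\sup_{f\in\F_b}h(f,\X)=n\log\frac{2\log b}{\log\log b}+o(1).
\]
\end{thm}

\begin{proof}
Let $L=\log b$, and choose $r\ge1$ with $\X\subseteq\mathcal{B}(0;r/2)$. By \eqref{eq:growth}, for large $b$ we can apply Lemma~\ref{lem:local} to $g_t=f(\cdot,u_t)$ with
\[
R=\sqrt{L/\log L},\qquad K_t=\sqrt n\,b\,e^{R^2}.
\]
All $d_t$ then equal one number $d=(2+o(1))L/\log L$, which does not depend on $f$ or $\uu$. Hence $h(f,\X)\le n\log d$.

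For the lower bound, choose a cube $P=\bar x+[-\rho,\rho]^n\subseteq\X$ with $0<\rho\le1$. Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$, and define
\[
g_i(x)=a\,\mathrm{Ch}_m\Big(\frac{x_i-\bar x_i}{\rho}\Big)e^{-\|x-\bar x\|^2/2},
\]
where $a=2(\|\bar x\|_\infty+\rho)e^{n\rho^2/2}$. The absolute values of the coefficients of $\mathrm{Ch}_m$ sum to at most $3^m$. Thus $\|g_i\|_{\mathsf k}\le a(3/\rho)^m\sqrt{m!}$. By Stirling's formula, the largest $m$ for which this bound is at most $b$ is $(2+o(1))L/\log L$.

The $m+1$ points of $[-1,1]$ where $\mathrm{Ch}_m=\pm1$ divide $P$ into $m^n$ closed boxes $P_k$. On the two faces of $P_k$ orthogonal to the $i$-th axis, $g_i$ has opposite signs and modulus at least $2(\|\bar x\|_\infty+\rho)$. By the Poincar\'e--Miranda theorem, $g(P_k)\supseteq P$. Moreover, $P_k\cap g^{-1}(P)$ avoids the boundary of $P_k$. These $m^n$ sets are therefore disjoint and form a horseshoe in $\X$, so the entropy is at least $n\log m$.
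\end{proof}

\subsection{Trajectories in the whole state space}
Fix $f\in\F_b$, and put
\begin{equation}\label{eq:theta}
\Theta=B^{2/(n+2)}>1,\qquad S=\lceil\log\Theta\rceil\ge1 .
\end{equation}
Then $\Theta^n=B^q=B^2\Theta^{-2}$. We record how steep $f$ may be near a point, and how close its derivative is to being singular there.

\begin{defn}\label{def:label}
Let $x\in I_j$, $u\in\U$ and $M=M_j(u)$. Let $s$ be the least element of $\N_{1:S-1}$ with $\varsigma(D_xf(x,u))\ge e^{-s}M$, and let $s=S$ if there is none. The \emph{label} of $(x,u)$ is $(j,s)$, and its \emph{gain} is $J=Me^{-s/n}$.
\end{defn}

By the minimality of $s$, or by Lemma~\ref{lem:budget} if $s=1$, we always have
\begin{equation}\label{eq:thin}
\varsigma(D_xf(x,u))\le e^{1-s}M .
\end{equation}
Along a trajectory, we write $(j_t,s_t)$ and $J_t$ for the label and gain of $(x_t,u_t)$. The first lemma bounds the number of trajectories with given labels. The point is that $b$ does not appear in the bound.

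\begin{lem}\label{lem:labels}
Fix $\uu$, $\epsilon\in(0,1]$ and labels $(j_t,s_t)$, $t\in\N_{0:T}$. An $\epsilon$-separated family of trajectories $x_0,\dots,x_T$ with these labels has at most $\epsilon^{-2n}\prod_{t=0}^{T}(Cs_t^{2n})$ members.
\end{lem}

The second lemma treats trajectories whose accumulated gain stays small.

\begin{lem}\label{lem:slow}
Fix $\uu$ and $\epsilon\in(0,1]$. Consider the trajectories $x_0,\dots,x_T$ in $\X_b$ with $\prod_{k<t}J_k\le\Theta^t$ for all $t\in\N_{0:T}$. They can be partitioned into at most $C_{b,\epsilon}(C\Theta^n)^T$ classes, none of which contains an $\epsilon$-separated pair. Here $C_{b,\epsilon}$ depends only on $n$, $b$ and $\epsilon$.
\end{lem}

The proofs are in Appendices~\ref{app:labels} and~\ref{app:slow}. By \eqref{eq:budget}, only few label sequences have a large accumulated gain. Combining this with the two lemmas gives the main result.

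\begin{thm}\label{thm:entropy}
There is $C$, depending only on $n$, such that for all $b\ge1$,
\[
\Big|\sup_{f\in\F_b}h(f,\X_b)-\frac{2n}{n+2}\log b\,\Big|\le C .
\]
\end{thm}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:horseshoe} for large $b$, and from $h\ge0$ otherwise.

For the upper bound, fix $f$, $\uu$, $T$ and $\epsilon\in(0,1]$. Given a trajectory $x_0,\dots,x_T$ in $\X_b$, let $\tau\in\N_{0:T}$ be the largest index with
\begin{equation}\label{eq:fast}
\prod_{t<\tau}J_t\ge\Theta^\tau .
\end{equation}
It exists, since $\tau=0$ satisfies \eqref{eq:fast}. We count the trajectories with a given $\tau$ by treating the prefix $x_0,\dots,x_{\tau-1}$ and the suffix $x_\tau,\dots,x_T$ separately.

Let $\mathcal{E}_\tau$ be a maximal $\epsilon$-separated family of their prefixes. For $\tau=0$ it consists of the empty prefix. Every label sequence that occurs in $\mathcal{E}_\tau$ satisfies
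\[
1\le\prod_{t<\tau}\Theta^{-2}M_{j_t}(u_t)^2e^{-2s_t/n}
\]
by \eqref{eq:fast}. Multiply the bound of Lemma~\ref{lem:labels} by this product, and sum over all label sequences. Using \eqref{eq:budget}, we get
\begin{align*}
|\mathcal{E}_\tau|&\le\epsilon^{-2n}\prod_{t<\tau}\Big(\frac{C}{\Theta^{2}}\sum_jM_j(u_t)^2\sum_{s\ge1}s^{2n}e^{-2s/n}\Big)\\
&\le\epsilon^{-2n}(CB^2\Theta^{-2})^\tau=\epsilon^{-2n}(C\Theta^n)^\tau .
\end{align*}
By maximality, every prefix stays within $\epsilon$ of some member of $\mathcal{E}_\tau$. Assign one such member to it.

Since $\tau$ is the last index with \eqref{eq:fast}, we have $\prod_{k=\tau}^{t-1}J_k\le\Theta^{t-\tau}$ for all $t\in\N_{\tau:T}$. Lemma~\ref{lem:slow}, applied to the shifted input sequence, divides the suffixes into at most $C_{b,\epsilon}(C\Theta^n)^{T-\tau}$ classes.

Two trajectories with the same $\tau$, the same member of $\mathcal{E}_\tau$ and the same class are not $2\epsilon$-separated. Therefore
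\[
\mathsf{N}_T(\uu,2\epsilon)\le C_{b,\epsilon}\,\epsilon^{-2n}(T+1)(C\Theta^n)^T
\]
for every $\uu$. As $C$ depends only on $n$, we conclude that
\[
h(f,\X_b)\le\log(C\Theta^n)=q\log b+\log(CC_0^q).\qedhere
\]
\end{proof}

\begin{rem}
In \cite{source}, each component has its own variance and length scales. By the Fourier formula for the norm, the resulting ball of radius $b$ contains an isotropic ball of radius $cb$, and is contained in another one of radius $Cb$. Here $c$ and $C$ depend on the hyperparameters. A dilation of the variables reduces an isotropic kernel to $\mathsf k$. Hence Theorems~\ref{thm:compact} and~\ref{thm:entropy} hold for any fixed hyperparameters, with error terms depending on them and with $\X_b$ replaced by a cube containing the range of $f$.
\end{rem}

\section{An example with finite smoothness}\label{sec:example}
The RKHS of the Mat\'ern kernel of smoothness $\nu$ on $\R^n$ is the Sobolev space $H^{\nu+n/2}$, with an equivalent norm \cite[Ch.~10]{wendland}. The proof of Theorem~\ref{thm:model} uses only the boundedness of $f$ and the budget \eqref{eq:budget} for Lipschitz constants on unit cubes. For $\nu>1$, both follow from the Sobolev embedding, so that theorem carries over. In contrast, Theorem~\ref{thm:entropy} fails in high dimension.

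\begin{prop}
Let $\nu>1$, and let $k\ge1$ be an integer with $k\nu+k(k+1)/4\le n$. Consider the systems with $\U=\{0,1\}$ and $\|f_i(\cdot,u)\|_{H^{\nu+n/2}}\le b$ for all $i$ and $u$. For large $b$, the supremum of $h(f,[-1,1]^n)$ over these systems is at least $k\log b-C$, where $C$ depends only on $n$ and $\nu$.
\end{prop}

\begin{proof}
As in Misiurewicz's example \cite{misiurewicz}, we follow a small, fast oscillation by a linear expansion. To keep the norm small, we place the oscillation in a thin box. Constants may depend on $\nu$.

Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$, and put $X(x)=\prod_i\chi(x_i)$. Let $\lambda=\lfloor cb\rfloor\ge2$, let $m\ge1$ be an integer, and put $\gamma=\lambda^{-m}$. Define
\begin{align*}
f(x,0)&=\lambda X(x)\,x,\\
f(x,1)&=\big(x_2X(x),\dots,x_nX(x),\psi(x)\big),\\
\psi(x)&=2\gamma^n\cos(\pi\gamma^{-k}x_1)\prod_{i=1}^n\chi\big(\gamma^{-\min\{i-1,k\}}x_i\big).
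\end{align*}
The derivatives of $\psi$ of order $d$ are $O(\gamma^{n-kd})$. Its support has volume $O(\gamma^{nk-k(k+1)/2})$. By interpolation between integer orders,
\[
\|\psi\|_{H^{\nu+n/2}}\le C\gamma^{\,n-k\nu-k(k+1)/4}\le C .
\]
Thus the norm bounds hold for small $c$ and large $b$, uniformly in $m$.

Let $P=\prod_{i=1}^n[-\gamma^{i-1},\gamma^{i-1}]$. For $l\in\N_{0:\gamma^{-k}-1}$, let
\[
E_l=\{x\in P:\ l\le\gamma^{-k}x_1\le l+1,\ f(x,1)\in\gamma P\}.
\]
All cutoffs equal $1$ on $P$. Hence the sets $E_l$ are disjoint, and $f(\cdot,1)$ maps each of them onto $\gamma P$. Applying the input $0$ for $m$ steps maps $\gamma P$ onto $P$ inside $[-1,1]^n$. So the $E_l$ form a horseshoe with $\lambda^{km}$ sets for the composition of these $m+1$ steps. The entropy is at least $\frac{km}{m+1}\log\lambda$, and we let $m\to\infty$.
\end{proof}

For $\nu=3/2$ and $n\ge5$ we may take $k=2>q$. For fixed $\nu$ and $n\to\infty$, we may take $k=(2-o(1))\sqrt n$.

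\section{Conclusion}
We studied how much branching an SE-RKHS bound $b$ allows along open-loop input sequences. A single step can branch by a factor of order $b^n$, but this factor cannot be sustained. With fixed precision and fixed positive noise, the optimal worst-case rate is of order $b^{n/2}$ for $n\ge2$. Without noise, the largest entropy is $\frac{2n}{n+2}\log b+O(1)$, and on a fixed compact set it is only doubly logarithmic in $b$. We have not determined the exact branching exponent for non-integer $\kappa<n/2-1$, or the exact entropy coefficient for Mat\'ern kernels.

\appendices
\section{Proof of Lemma~\ref{lem:budget}}\label{app:budget}
Each $g_i$ lies in $\mathcal{H}_n$ with norm at most $b$. Define
\[
g_i(z)=(2\pi)^{-n/2}\int\hat g_i(\omega)e^{\mathrm{i}\omega\cdot z}\,d\omega,\qquad z=x+\mathrm{i}y .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:norm}, the integral converges locally uniformly, and
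\[
|g_i(z)|^2\le b^2(2\pi)^{-n/2}\int e^{-\|\omega\|^2/2-2\omega\cdot y}\,d\omega=b^2e^{2\|y\|^2}.
\]
This gives the extension and \eqref{eq:growth}. Next, $-2\omega\cdot y\le\|\omega\|^2/2+2\|y\|^2$, so Plancherel's theorem yields
\begin{equation}\label{eq:tube}
\int_{\R^n}|g_i(x+\mathrm{i}y)|^2\,dx\le(2\pi)^{n/2}b^2e^{2\|y\|^2}.
\end{equation}

Let $R=6\sqrt n+1$, and let $a_j$ be the $L^2$ norm of $g$ on $\BB(j;R)$. By the mean value inequality and Cauchy's estimates, $\|g\|$, $\|Dg\|$ and $\|D^2g\|$ are at most $Ca_j$ on $\BB(j;6\sqrt n)$. The balls $\BB(j;R)$ have bounded overlap and lie in the tube $\|y\|<R$. Hence \eqref{eq:tube} gives $\sum_ja_j^2\le Cb^2$. We take $M_j(u)=Ca_j+be^{-\|j\|}$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:horseshoe}}\label{app:horseshoe}
Let $\phi(x)=xe^{-\|x\|^2/2}$. Choose $\lambda\ge4$, depending only on $n$, such that $\sum_{j\in\Z^n\setminus\{0\}}\|\phi(x-\lambda j)\|\le1/10$ whenever $\|x\|\le1$. For an integer $m\ge1$, put $a=4\lambda m\sqrt n$ and
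\[
g(x)=a\sum_{j\in(\N_{1:m})^n}\phi(x-\lambda j).
\]
Since $\phi_i(\cdot-\xi)=\partial\mathsf k(\cdot,\xi)/\partial\xi_i$, the RKHS inner product of $\phi_i(\cdot-\xi)$ and $\phi_i(\cdot-\xi')$ is
\[
\big(1-(\xi_i-\xi_i')^2\big)e^{-\|\xi-\xi'\|^2/2}.
\]
This is absolutely summable over $\xi-\xi'\in\lambda\Z^n$. Thus $\|g_i\|_{\mathsf k}\le Cam^{n/2}\le C_1m^{1+n/2}$, where $C_1$ depends only on $n$. We take $m=\lfloor(b/C_1)^{2/(n+2)}\rfloor$, so that $m^n\ge cb^q$ for large $b$.

Let $E_j=\mathcal{B}(\lambda j;1)$ for $j\in(\N_{1:m})^n$. These balls lie in $\mathcal{B}(0;a/2)$, and their mutual $\|\cdot\|_\infty$-distances are at least $2$. If $\|y\|\le a/2$ and $x$ is on the boundary of $E_j$, then
\[
(g(x)-y)\cdot(x-\lambda j)\ge a\Big(e^{-1/2}-\frac1{10}-\frac12\Big)>0 .
\]
By Brouwer's theorem, $g-y$ has a zero in $E_j$. Hence $g(E_j)\supseteq\mathcal{B}(0;a/2)$, and the $E_j$ form a horseshoe. They lie in the range of $g$, and so in $\X_b$. \hfill$\Box$

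\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Define the continuous psh function
\[
\Gamma(z)=\frac{\log^+(\|z\|/r)}{\log(R/r)} .
\]
It vanishes on $\BB_r$, equals $1$ on the boundary of $\BB_R$, and is at most $d_t$ when $\|z\|\le K_t$. Put $A_T=2R^2$ and $A_t=2R^2+d_tA_{t+1}$ for $t<T$. Then
\begin{equation}\label{eq:A0}
A_0\le2R^2(T+1)\prod_{t<T}d_t .
\end{equation}

We construct, backwards in $t$, continuous psh functions $v_t$ on $\CC^n$ with
\begin{equation}\label{eq:vt}
0\le v_t\le A_t\max\{1,\Gamma\}.
\end{equation}
Let $\varphi_T(z)=\|z\|^2$. Once $v_{t+1}$ is defined, let $\varphi_t(z)=\|z\|^2+v_{t+1}(g_t(z))$. In both cases $\varphi_t$ is continuous and psh, and $0\le\varphi_t\le A_t-R^2$ on $\BB_R$. Set
\[
v_t=\begin{cases}\max\{\varphi_t,A_t\Gamma\}&\text{on }\BB_R,\\ A_t\Gamma&\text{outside }\BB_R .\end{cases}
\]
Near the boundary of $\BB_R$ we have $A_t\Gamma>A_t-R^2$, so $v_t=A_t\Gamma$ there. Thus $v_t$ is continuous and psh, and it satisfies \eqref{eq:vt}. Moreover, $v_t=\varphi_t$ on $\BB_r$.

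For $z\in\CC^n$, let $\Phi(z)=(z_0,\dots,z_T)$ be the orbit with $z_0=z$. Let $\Omega$ be the open set of those $z$ for which all $z_t$ lie in $\BB_r$. By construction, $v_0=\|\Phi\|^2$ on $\Omega$. The image of $\Phi$ is the graph of an entire map, hence a closed complex submanifold of $\CC^{n(T+1)}$. Its volume element is $\det(D\Phi^*D\Phi)=\MA(\|\Phi\|^2)$. Since $0\le v_0\le A_0$ on $\BB_R$, (P1) gives
\begin{equation}\label{eq:vol}
\mathrm{vol}\,\Phi(\Omega)=\int_\Omega\MA(v_0)\le CA_0^n .
\end{equation}

The orbits of the given family are points of this submanifold, at mutual Euclidean distance greater than $\epsilon$. The open balls of radius $\epsilon/2$ around them are disjoint. Since $r/2+\epsilon/2\le r$, they meet the submanifold only within $\Phi(\Omega)$. By (P2), each contributes at least $c\epsilon^{2n}$ to \eqref{eq:vol}. The claim now follows from \eqref{eq:A0}. \hfill$\Box$

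\section{Proof of Lemma~\ref{lem:labels}}\label{app:labels}
We first bound the number of well-conditioned inverse branches in a unit cube.

\begin{lem}\label{lem:bezout}
Let $g=f(\cdot,u)$, $M=M_j(u)$, $s\ge1$, $y\in\R^n$ and $0<\rho\le e^{-2s}M/32$. The set
\[
Z=\{x\in I_j:\ \varsigma(Dg(x))\ge e^{-s}M,\ \|g(x)-y\|\le\rho\}
\]
is covered by at most $Cs^n$ closed balls of radius $4e^s\rho/M$ with centers in $I_j$.
\end{lem}

\begin{proof}
We may assume that $Z\neq\varnothing$. Put $\theta=e^{-s}$ and $a=\theta^2M/32$, so that $\rho\le a$. For $x\in Z$, we have $\|Dg-Dg(x)\|\le\theta M/2$ on $\BB(x;\theta/2)$. On this ball, therefore,
\begin{equation}\label{eq:inj}
\|g(z)-g(z')\|\ge\tfrac12\theta M\|z-z'\| .
\end{equation}
By the inverse function theorem, $g$ maps $\BB(x;\theta/8)$ biholomorphically onto a set that contains $\BB(g(x);2a)$, and hence $\BB(y;a)$.

Let $x^1,\dots,x^N$ be a maximal subset of $Z$ with mutual distances at least $\theta/4$. Every $x\in Z$ is within $\theta/4$ of some $x^k$, and \eqref{eq:inj} then gives $\|x-x^k\|\le4\rho/(\theta M)$. It remains to bound $N$.

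Consider the smooth psh function $v=\log(1+\|g-y\|^2/a^2)$. On $\BB(j;6\sqrt n)$ we have $\|g-y\|\le2M+\rho\le3M$, so $0\le v\le Cs$. The balls $\BB(x^k;\theta/8)$ are disjoint and lie in $\BB(j;2\sqrt n)$. By the change of variables $\zeta=(g(z)-y)/a$, the integral of $\MA(v)$ over each of them is at least
\[
\int_{\BB_1}\MA\big(\log(1+\|\zeta\|^2)\big)=c>0 .
\]
Hence (P1) gives $N\le Cs^n$.
\end{proof}

We now prove Lemma~\ref{lem:labels}. Write $g_t=f(\cdot,u_t)$ and $M_t=M_{j_t}(u_t)$.

\emph{Radii.} We define radii backwards from $r_T=\sqrt n$. Call $t<T$ \emph{regular} if $s_t<S$ and $r_{t+1}\le e^{-2s_t}M_t/32$. All other times, including $T$, are irregular. Set
\[
r_t=\begin{cases}4e^{s_t}r_{t+1}/M_t&\text{if $t$ is regular},\\ \sqrt n&\text{otherwise}.\end{cases}
\]
These radii depend only on $\uu$ and the labels, and $r_t\le\sqrt n$ for all $t$.

\emph{Centers.} We choose centers $\xi_t\in I_{j_t}$, also backwards. If $t$ is irregular, let $\xi_t=j_t$. If $t$ is regular, apply Lemma~\ref{lem:bezout} with $s=s_t$, $y=\xi_{t+1}$ and $\rho=r_{t+1}$, and let $\xi_t$ be any of the resulting centers. This produces at most $\prod_t(Cs_t^n)$ sequences of centers.

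At a regular time we have $s_t<S$, so every trajectory with the given labels satisfies $\varsigma(Dg_t(x_t))\ge e^{-s_t}M_t$. By backward induction, for each such trajectory one of the sequences satisfies $\|x_t-\xi_t\|\le r_t$ for all $t$.

\emph{Rescaling.} Fix a sequence of centers that is followed by at least one trajectory. The rescaled states $z_t=(x_t-\xi_t)/r_t$ lie in the closed unit ball. They are orbits of
\[
\tilde g_t(z)=\big(g_t(\xi_t+r_tz)-\xi_{t+1}\big)/r_{t+1},
\]
and they are $\epsilon/\sqrt n$-separated. For $z\in\BB_4$, the point $\xi_t+r_tz$ lies in $\BB(j_t;5\sqrt n)$. Hence $\tilde g_t$ is Lipschitz on $\BB_4$ with constant $\Lambda_t=M_tr_t/r_{t+1}$. It sends some point of the closed unit ball into that ball, so $\|\tilde g_t\|\le K_t:=4+5\Lambda_t$ on $\BB_4$. We apply Lemma~\ref{lem:local} with $r=2$ and $R=4$, for which $d_t=\log(K_t/2)/\log2$.

\emph{Degrees.} First suppose that $s_t<S$. If $t$ is regular, then $\Lambda_t=4e^{s_t}$. If $t<T$ is irregular, then $r_{t+1}>e^{-2s_t}M_t/32$, so $\Lambda_t\le32\sqrt n\,e^{2s_t}$. In both cases $d_t\le Cs_t$.

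Now suppose that $s_t=S$. Let $l_t\ge0$ be the number of consecutive regular times immediately after $t$. At a regular time $k$ we have $r_k\ge r_{k+1}/B$, and at an irregular time the radius is at least $1$. Thus $r_{t+1}\ge B^{-l_t}$ and $\Lambda_t\le\sqrt n\,B^{l_t+1}$. Since $\log B\le CS$ by \eqref{eq:theta},
\[
d_t\le C(l_t+1)S\le C\,2^{l_t}s_t .
\]
Times with $s_t=S$ are irregular, so the runs that follow them are disjoint, and their lengths $l_t$ sum to at most $T$. Altogether, $\prod_{t<T}d_t\le\prod_{t<T}(2Cs_t)$.

Since $(T+1)^n\le2^{nT}$, Lemma~\ref{lem:local} allows at most $\epsilon^{-2n}\prod_{t=0}^T(Cs_t^n)$ trajectories for each sequence of centers. Multiplying by the number of sequences completes the proof. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:slow}}\label{app:slow}
Put $\rho_0=\min\{\epsilon,e^{-S}\}$. For a trajectory as in the lemma, let
\[
\rho_t=\rho_0\prod_{k<t}(J_k/\Theta)\le\rho_0 .
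\]
We construct successively finer partitions, one for each $t\in\N_{0:T}$, with two properties. The members of a class at stage $t$ have the same labels before time $t$, and hence the same $\rho_t$. Their states at time $t$ form a set of Euclidean diameter at most $\rho_t$. Since $\rho_t\le\epsilon$, a class at stage $T$ then contains no $\epsilon$-separated pair.

At stage $0$, a grid on $\X_b$ gives $C_{b,\epsilon}$ classes. It suffices to split each class at stage $t<T$ into at most $C\Theta^n$ classes at stage $t+1$. Write $g=f(\cdot,u_t)$ and $\rho=\rho_t$.

First, we split by the label at time $t$. Since $\rho<1$, the states meet at most $2^n$ unit cubes. On the cube $I_j$, the function $\varsigma(Dg)/M_j(u_t)$ is $1$-Lipschitz, so it varies by at most $e^{-S}$ over these states. The thresholds $e^{-1},\dots,e^{-(S-1)}$ in Definition~\ref{def:label} are more than $e^{-S}$ apart. Hence at most $2^{n+1}$ labels occur.

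Next, fix one label $(j,s)$, put $M=M_j(u_t)$, and pick a state $x$ of the class with this label. For any other such state $x'$, Taylor's theorem gives
\[
\|g(x')-g(x)-Dg(x)(x'-x)\|\le M\rho^2\le M\rho e^{-s}.
\]
Use the left singular vectors of $Dg(x)$ as coordinate axes. By \eqref{eq:thin}, the points $g(x')$ lie in a box with $n-1$ half-sides $2M\rho$ and one half-side $4M\rho e^{-s}$. The next radius is $\rho_{t+1}=M\rho e^{-s/n}/\Theta$. The box is therefore covered by at most
\[
C\big(1+\Theta e^{s/n}\big)^{n-1}\big(1+\Theta e^{s/n-s}\big)
\]
cubes of diameter $\rho_{t+1}$. By \eqref{eq:theta}, $\Theta\ge1$ and $\Theta e^{-s}\ge e^{-1}$. So this number is at most
\[
C\big(\Theta e^{s/n}\big)^{n-1}\,\Theta e^{s/n-s}=C\Theta^n .
\]
Splitting according to these cubes gives stage $t+1$. \hfill$\Box$

\end{document}
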